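\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Regret Analysis for Fair and Stable Online Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bhattacharya, Nguyen, Sun and Tawarmalani showed that their Dueling ULCB algorithm learns a max-min fair allocation with logarithmic regret, although it hears from only one agent per epoch. We give a proof of this theorem that takes less than a page. It yields the stated constants for every admissible exploration parameter and has no case analysis. One convex combination of upper and lower confidence bounds controls the regret of the whole allocation by the confidence radius of the queried arm. A union bound and a pigeonhole count then finish the proof. The same approach recovers their guarantees for bundles, envy and stability, with a better dependence on the number of goods.
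\end{abstract}

\section{Introduction}
A platform that repeatedly divides goods among agents often learns their value only by asking the recipients, and it can seldom ask all of them. Bhattacharya, Nguyen, Sun and Tawarmalani \cite{BNST} showed that one question per epoch suffices for max-min fairness. Their Dueling ULCB algorithm allocates according to upper confidence bounds (UCBs) and queries the agent with the smallest lower confidence bound (LCB). Their main theorem \cite[Theorem 1]{BNST} gives an explicit $O(NK\log T)$ regret bound for $N$ goods, $K$ agents and $T$ epochs.

The difficulty is that the regret is determined by the worst-off agent, who need not be the agent queried. The proof in \cite{BNST} compares the rankings of the arms by UCB, by LCB and by true reward. It separates mistakes according to whether the queried arm is the worst one allocated and, if it is not, according to where its mean lies relative to half the gap. This leaves six sums, which are bounded by means of three preliminary tail estimates.

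This note makes three contributions. First, we replace that argument by a single inequality (Lemma~\ref{lem:key}). The inequality holds for all allocated arms at once, so the worst arm never has to be located. It proves the main theorem with a factor of two to spare. Second, we sum the same inequality to reduce the dependence on the gap from $\Delta_{\min}^{-2}$ to $\Delta_{\min}^{-1}$. Third, we give short proofs for the three extensions in \cite{BNST}, and lower their dependence on the number of goods from $N^3$ to $N^2$.

Section~\ref{sec:unit} states the main theorem, and Appendix~\ref{app:unit} contains its entire proof. Sections~\ref{sec:bundle}--\ref{sec:stable} treat bundles, envy and stability. The models and algorithms are those of \cite{BNST} throughout. The only outside result we use is the Chernoff bound.

\subsection{Related Works}
Three lines of work bear on this note. The first is the closest.

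\textit{Max-min optimization with one sample per round:} The rule of maximizing the least UCB and sampling the least LCB appears in the StableOpt algorithm of Bogunovic, Scarlett, Jegelka and Cevher \cite{BSJC}. Wang and Scarlett \cite{WS} apply it to groups of bandit arms. Both papers bound the loss in a round by the \emph{full width} of the sampled confidence interval, and deduce guarantees for a final recommendation. We take this idea from them. Related rules and interval arguments appear in tree search \cite{KK} and in pure exploration with bottleneck rewards \cite{DKC}. The full-width bound gives the constant of \cite{BNST} only for a bounded range of the exploration parameter (Section~\ref{sec:example}). Our addition is the convex combination in Lemma~\ref{lem:key}, which removes this restriction.

\textit{Regret analysis of UCB algorithms:} The union bound and the counting of pulls are standard \cite{ACF}. For ordinary UCB it is also standard to improve constants by controlling deviations smaller than the exploration bonus \cite[Chapters 7--8]{LS}. For bundles we use two devices from combinatorial bandits: charging a mistake to a rarely sampled arm \cite{CWY}, and adding up the radii of all sampled arms \cite{WC}.

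\textit{Fair allocation with noisy feedback:} Max-min allocation with feedback from all recipients is studied in \cite{BBLB,HIS}, and envy-free allocation from noisy queries in \cite{LLSS}. These papers analyze other algorithms and other performance measures. We know of no proof of the main theorem of \cite{BNST} besides the original one.

\section{Max-min Fairness for Unit Demand Agents}\label{sec:unit}
There are $K$ agents and $N\ge K$ goods. An \emph{arm} is one of the $NK$ agent-good pairs. An allocation gives distinct goods to the agents, and we identify it with its set of $K$ arms. Let $\mathcal M$ be the set of allocations. The successive samples of arm $a$ are independent and identically distributed with unknown mean $\mu_a$. They are $\sigma$-subgaussian, meaning that $\mathbb E\,e^{\lambda(X-\mu_a)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If $\phi_t$ is the allocation at epoch $t$, the optimal value, the loss and the regret are
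\[
\mu^*=\max_{\phi\in\mathcal M}\min_{a\in\phi}\mu_a,\qquad
\rho_t=\mu^*-\min_{a\in\phi_t}\mu_a,\qquad
R_T=\mathbb E\sum_{t=1}^T\rho_t .
\]

Fix an exploration parameter $\alpha>2$. Let $n_a(t)$ be the number of samples of arm $a$ taken before epoch $t$, and let $\hat\mu_a(t)$ be their average. The radius, UCB and LCB of the arm are
\begin{equation}\label{eq:bounds}
w_a(t)=\sqrt{\frac{2\alpha\sigma^2\log t}{n_a(t)}},\qquad
U_a(t)=\hat\mu_a(t)+w_a(t),\qquad
L_a(t)=\hat\mu_a(t)-w_a(t).
\end{equation}
We omit the argument $t$ when the epoch is fixed.

\medskip
\noindent\textbf{Dueling ULCB} \cite[Algorithm 1]{BNST}. In the first $NK$ epochs, pull every arm once. At each later epoch choose
\[
\phi_t\in\argmax_{\phi\in\mathcal M}\ \min_{a\in\phi}U_a(t),
\qquad
I_t\in\argmin_{a\in\phi_t}L_a(t),
\]
allocate $\phi_t$, and pull only $I_t$. Ties, and the allocations in the first $NK$ epochs, are arbitrary.

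\subsection{A Special Example: Exact Estimates}\label{sec:example}
Suppose for a moment that $\hat\mu_a=\mu_a$ for every arm, and consider the intervals $[L_a,U_a]$ of the allocated arms. By the choice of $\phi_t$, every right endpoint is at least $\mu^*$. The pulled arm has the smallest left endpoint and its interval has length $2w_{I_t}$, so every left endpoint is at least $\mu^*-2w_{I_t}$. Every midpoint is therefore at least $\mu^*-w_{I_t}$, which says that $\rho_t\le w_{I_t}$.

If we know only that each mean lies somewhere in its interval, the left endpoints give $\rho_t\le2w_{I_t}$. This is the bound of \cite{BSJC,WS}. It leads to the coefficient $8\alpha$ where Theorem~\ref{thm:unit} below has $3(\sqrt{2\alpha}+2)^2$, and so it suffices only for $\alpha\le42+24\sqrt3\approx83.6$. When $\alpha$ is large, however, the intervals are much wider than the estimation errors, and each mean is close to its midpoint. If every error is at most a fraction $\theta\le1$ of the radius, a weighted average of the two endpoints gives
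\[
\rho_t\le(1+\theta)\,w_{I_t}.
\]
This inequality handles all $\alpha>2$ together.

\subsection{Regret Analysis}
\begin{assumption}\label{as:unit}
Every suboptimal allocation $\phi$ satisfies $\mu^*-\min_{a\in\phi}\mu_a>\Delta_{\min}>0$, and $|\mu_a-\mu_b|\le\Delta_{\max}$ for all arms $a,b$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 1]{BNST}}]\label{thm:unit}
Under Assumption~\ref{as:unit}, for every $\alpha>2$, Dueling ULCB satisfies
\[
R_T\le3\,\Delta_{\max}NK\left[\frac{(\sqrt{2\alpha}+2)^2\sigma^2}{\Delta_{\min}^2}\log T+2\,\frac{\alpha-1}{\alpha-2}+2\right].
\]
\end{theorem}

The proof has three steps. A union bound shows that few epochs have inaccurate estimates. At any other epoch, the inequality above shows that a mistake forces the pulled arm to have few samples. Since pulling an arm increases its count, this can happen only a limited number of times per arm.

The constant deserves a remark. The argument in \cite{BNST} estimates two of its three logarithmic terms at the threshold $\Delta_{\min}/2$, so by our count it gives the leading factor $1+4+4=9$. The proof here establishes the printed factor $3$, and in fact $3/2$.

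From now on we abbreviate
\[
\Lambda=(\sqrt{2\alpha}+2)^2\sigma^2\log T,\qquad h=\frac{\alpha-1}{\alpha-2}.
\]
Adding up the losses, instead of counting the mistakes, gives a sharper statement.

\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{as:unit}, Dueling ULCB satisfies
\[
R_T\le\min\left\{\frac{3NK\Lambda}{\Delta_{\min}},\ \sqrt{6NKT\Lambda}\right\}+3hNK\Delta_{\max}.
\]
\end{proposition}

The second bound does not involve the gap and has order $\sqrt{T\log T}$. For agent-dependent rewards, \cite[Proposition A.1]{BNST} has order $T^{2/3}(\log T)^{1/3}$. The summation behind the square-root rate is the one used in \cite{WS}.

\section{Allocation of Bundles}\label{sec:bundle}
In the remaining models the arms are the $N$ goods. They have unknown qualities $\mu=(\mu_1,\dots,\mu_N)$ and are sampled as in Section~\ref{sec:unit}. Each algorithm spends its first $N$ epochs sampling every good, and then forms the vectors $U$ and $L$ by \eqref{eq:bounds}. Agent $j$ receives the reward $r^j(\mu;S)$ from a bundle $S$, where the function $r^j$ is known.

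\begin{assumption}\label{as:lip}
There is a $c>0$ such that $|r^j(x;S)-r^j(y;S)|\le c\sum_{i\in S}|x_i-y_i|$ for all $j,S,x,y$. Moreover, $r^j(x;S)\le r^j(y;S)$ whenever $x_i\le y_i$ for all $i\in S$.
\end{assumption}

An allocation $\phi\in\mathcal M$ now gives each agent $j$ a feasible bundle $\phi(j)$, and these bundles are disjoint. The loss is $\rho_t=\mathrm{opt}-\min_jr^j(\mu;\phi_t(j))$, where $\mathrm{opt}=\max_\phi\min_jr^j(\mu;\phi(j))$. Algorithm 2 of \cite{BNST} chooses
\[
\phi_t\in\argmax_{\phi\in\mathcal M}\ \min_jr^j(U;\phi(j)),\qquad
j_t\in\argmin_jr^j(L;\phi_t(j)),
\]
and samples every good in $\phi_t(j_t)$.

\begin{assumption}\label{as:bundle}
The loss of every suboptimal allocation lies in $[\tilde\Delta_{\min},\tilde\Delta_{\max}]$, where $\tilde\Delta_{\min}>0$.
\end{assumption}

In \cite{BNST}, $\tilde\Delta_{\max}$ bounds the difference between the rewards of two distinct agents under any two allocations. This implies our upper bound: compare a worst-off agent with another agent in an optimal allocation. For $K=1$ that condition has to be read with the two agents equal.

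\begin{theorem}\label{thm:bundle}
Under Assumptions~\ref{as:lip} and~\ref{as:bundle}, this algorithm satisfies
\[
R_T\le3\,\tilde\Delta_{\max}N\left[\frac{c^2N\min\{N,6\}\,\Lambda}{\tilde\Delta_{\min}^2}+h\right].
\]
\end{theorem}

This implies \cite[Theorem 2]{BNST}, which has $N$ in place of $\min\{N,6\}$ and $h+2$ in place of $h$. The saving comes from crediting each query to all the goods that it samples.

\section{Minimal Envy Fairness}\label{sec:envy}
Here every agent evaluates every allocated bundle. For $x,y\in\mathbb R^N$ put
\[
ev_{j\to k}(x,y;\phi)=\bigl(r^j(x;\phi(k))-r^j(y;\phi(j))\bigr)^+,\qquad
ev(x,y;\phi)=\max_{j,k}ev_{j\to k}(x,y;\phi).
\]
The envy of $\phi$ is $ev(\mu,\mu;\phi)$, and the loss $\rho_t$ is the envy of $\phi_t$ minus the least envy of any allocation. Algorithm 3 of \cite{BNST} chooses
\[
\phi_t\in\argmin_{\phi\in\mathcal M}ev(L,U;\phi),\qquad
(j_t,k_t)\in\argmax_{j,k}ev_{j\to k}(U,L;\phi_t),
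\]
and samples every good in $\phi_t(j_t)\cup\phi_t(k_t)$.

\begin{assumption}\label{as:envy}
The loss of every allocation that does not minimize envy lies in $[\Delta_{e,\min},\Delta_{e,\max}]$, where $\Delta_{e,\min}>0$.
\end{assumption}

In \cite{BNST}, $\Delta_{e,\max}$ bounds differences of pairwise envies. This implies our upper bound, because $ev_{j\to j}(\mu,\mu;\phi)=0$.

\begin{theorem}\label{thm:envy}
Under Assumptions~\ref{as:lip} and~\ref{as:envy}, this algorithm satisfies
\[
R_T\le\Delta_{e,\max}\left[\frac{64c^2N^2\Lambda}{\Delta_{e,\min}^2}+3hN\right].
\]
\end{theorem}

This implies the $O(N^3\log T/\Delta_{e,\min}^2)$ bound of \cite[Theorem 3]{BNST}. The proof places both the least envy and the envy of $\phi_t$ between the lower and upper estimates for the queried pair.

\section{Stable Assignment}\label{sec:stable}
Let $\mathcal M^*$ be a nonempty set of feasible assignments of bundles to agents. Each $\phi\in\mathcal M^*$ comes with a set of \emph{deviations} $d=(J,\phi')$, in which a small coalition $J$ moves to the bundles $\phi'(j)$, $j\in J$. Put
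\[
g(x,y;\phi,d)=\max_{j\in J}\bigl[r^j(x;\phi(j))-r^j(y;\phi'(j))\bigr].
\]
An assignment $\phi$ is \emph{$s$-stable} if $g(\mu,\mu;\phi,d)\ge s$ for all its deviations $d$. Given $\eta>0$, the task is to test
\[
H_0:\ \text{no assignment is $0$-stable}\qquad\text{against}\qquad H_a:\ \text{some assignment is $\eta$-stable},
\]
and to find a stable assignment under $H_a$. Algorithm 4 of \cite{BNST} has a parameter $\epsilon<\eta$. It announces a decision $\delta_t$, where $\delta_t=1$ rejects $H_0$, as follows.
\begin{itemize}
\item If some $\phi$ has $g(L,U;\phi,d)\ge\epsilon$ for all $d$, it sets $\delta_t=1$ and outputs such a $\phi$ as $\phi_t$.
\item Otherwise it sets $\delta_t=0$. It outputs a $\phi_t$ with $g(U,L;\phi_t,d)\ge\eta$ for all $d$ if there is one, and an arbitrary $\phi_t$ if not. It then picks a deviation $d_t=(J,\phi')$ with $g(L,U;\phi_t,d_t)<\epsilon$, and samples the goods in $\phi_t(j)\cup\phi'(j)$ for all $j\in J$.
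\end{itemize}

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(a)] Under $H_0$, if $\epsilon\ge0$, the expected number of epochs with $\delta_t=1$ is at most $2hN$.
\item[(b)] Under $H_a$, the expected number of epochs $t\le T$ at which $\delta_t=0$ or $\phi_t$ is not $\epsilon$-stable is at most
\[
\frac{64c^2N^2\Lambda}{(\eta-\epsilon)^2}+2hN.
\]
\end{enumerate}
\end{theorem}

Part (a) is \cite[Proposition 5.1]{BNST}, whose proof takes $\epsilon>0$. Part (b) needs no gap condition. The condition in \cite[Assumption 5]{BNST} gives every assignment that is not $\eta$-stable a deviation with $g(\mu,\mu;\phi,d)\le\eta-\Delta<\epsilon$, for some $\Delta>0$. Under that condition every $\epsilon$-stable assignment is $\eta$-stable. Part (b) then bounds both the type II errors and the number of outputs that are not $\eta$-stable, and so implies \cite[Theorems 4 and 5]{BNST}.

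\section{Conclusion}
The regret of Dueling ULCB can be bounded without tracking how the arms are ranked. The allocation rule controls the right endpoints of the allocated intervals, the query rule controls their left endpoints, and a weighted average of the two controls the means. Our bounds use one gap for all arms and assume exact optimization at each epoch. We have not addressed arm-dependent gaps or approximate oracles.

\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Proofs for Section~\ref{sec:unit}}\label{app:unit}
Let $m$ be the number of arms, which is also the length of the initial phase. Fix $\beta\in(2,\alpha]$ and put $\theta=\sqrt{\beta/\alpha}\le1$. Call an epoch $t$ \emph{accurate} if $t>m$ and
\[
|\hat\mu_a(t)-\mu_a|\le\theta\,w_a(t)\qquad\text{for every arm }a.
\]
At an accurate epoch, $L_a\le\mu_a\le U_a$ for every $a$.

\begin{lemma}\label{lem:acc}
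The expected number of epochs that are not accurate is at most $m\beta/(\beta-2)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Regard the samples of each arm as drawn in advance. By the Chernoff bound \cite[Chapter 5]{LS}, the average of the first $n$ differs from the mean by more than $x\ge0$ with probability at most $2e^{-nx^2/(2\sigma^2)}$. For $x=\sqrt{2\beta\sigma^2\log t/n}$ this equals $2t^{-\beta}$. By a union bound over the arms and over $n\le t$, an epoch $t>m$ fails to be accurate with probability at most $2mt^{1-\beta}$. The expected number is thus at most
\[
m+2m\sum_{t\ge2}t^{1-\beta}\le m+\frac{2m}{\beta-2}=\frac{m\beta}{\beta-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
At an accurate epoch of Dueling ULCB, $\rho_t\le(1+\theta)\,w_{I_t}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Every arm of an optimal allocation has UCB at least $\mu^*$. By the choice of $\phi_t$, and then of $I_t$, every $a\in\phi_t$ therefore satisfies
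\[
U_a\ge\mu^*\qquad\text{and}\qquad L_a\ge L_{I_t}=U_{I_t}-2w_{I_t}\ge\mu^*-2w_{I_t}.
\]
Hence, for every $a\in\phi_t$,
\[
\mu_a\ \ge\ \hat\mu_a-\theta w_a\ =\ \frac{1-\theta}{2}\,U_a+\frac{1+\theta}{2}\,L_a\ \ge\ \mu^*-(1+\theta)\,w_{I_t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Take $\beta=\min\{\alpha,3\}$. Since $\sqrt{2\beta}\le\sqrt6=2\sqrt{3/2}$, we have for $m<t\le T$
\begin{equation}\label{eq:radius}
(1+\theta)\,w_a(t)=\bigl(\sqrt{2\alpha}+\sqrt{2\beta}\bigr)\,\sigma\sqrt{\frac{\log t}{n_a(t)}}\le\sqrt{\frac{3\Lambda}{2\,n_a(t)}}.
\end{equation}
Suppose a suboptimal allocation is chosen at an accurate epoch $t\le T$. Then $\rho_t>\Delta_{\min}$, so Lemma~\ref{lem:key} and \eqref{eq:radius} give
\[
1\le n_{I_t}(t)\le\ell:=\frac{3\Lambda}{2\Delta_{\min}^2}.
\]
The count of an arm increases whenever it is pulled, so there are at most $NK\ell$ such epochs. Since $\beta/(\beta-2)=\max\{3,\alpha/(\alpha-2)\}\le3h$, Lemma~\ref{lem:acc} bounds the expected number of inaccurate epochs by $3hNK$. No epoch loses more than $\Delta_{\max}$, and therefore
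\[
R_T\le3\,\Delta_{\max}NK\left[\frac{\Lambda}{2\Delta_{\min}^2}+h\right].
\]
This is at most half the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Keep $\beta$ and $\ell$ as above. The inaccurate epochs contribute at most $3hNK\Delta_{\max}$ to $R_T$. Let $M_a$ be the number of accurate epochs $t\le T$ with $\rho_t>0$ and $I_t=a$. The counts $n_a(t)$ at these epochs are distinct positive integers. By Lemma~\ref{lem:key} and \eqref{eq:radius}, the accurate epochs lose at most
\[
\sum_a\sum_{n=1}^{M_a}\sqrt{\frac{3\Lambda}{2n}}\le\sqrt{6\Lambda}\,\sum_a\sqrt{M_a}
\]
in total. Since $M_a\le\ell$, this is at most $3NK\Lambda/\Delta_{\min}$. Since $\sum_aM_a\le T$, the Cauchy--Schwarz inequality shows that it is also at most $\sqrt{6NKT\Lambda}$.
\end{proof}

\section{Proofs for Sections~\ref{sec:bundle} and~\ref{sec:envy}}\label{app:bundle}
Now $m=N$. Lemma~\ref{lem:acc} still applies, because a good is sampled at most once per epoch. In this appendix $\beta=\min\{\alpha,3\}$, so \eqref{eq:radius} holds and the expected number of inaccurate epochs is at most $3hN$. A \emph{mistake} is an accurate epoch $t\le T$ with $\rho_t>0$.

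For $t>N$, let $Q_t$ be the set of goods sampled at epoch $t$, and put $W_t=\sum_{i\in Q_t}w_i(t)$. At an accurate epoch, Assumption~\ref{as:lip} gives, for every agent $j$,
\begin{align}
r^j(L;S)\le r^j(\mu;S)&\le r^j(U;S)&&\text{for every bundle }S,\label{eq:sandwich}\\
r^j(U;S)-r^j(L;S)&\le2cW_t&&\text{for every bundle }S\subseteq Q_t.\label{eq:width}
\end{align}

\begin{lemma}\label{lem:count}
For $\gamma>0$, at most $4N^2\Lambda/\gamma^2$ epochs $t\in(N,T]$ have $W_t\ge\gamma$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let there be $M$ such epochs, and add up $W_t$ over them. A good $i$ is sampled in at most $M$ of these epochs, each time with a different count, and $w_i(t)\le\sqrt{\Lambda/n_i(t)}$. Hence
\[
M\gamma\le N\sum_{n=1}^M\sqrt{\Lambda/n}\le2N\sqrt{\Lambda M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
It suffices to bound the number of mistakes by $3c^2N^2\min\{N,6\}\Lambda/\tilde\Delta_{\min}^2$. At an accurate epoch, \eqref{eq:sandwich} and the choices of $\phi_t$ and $j_t$ give, for every agent $j$,
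\begin{equation}\label{eq:bundle}
r^j(U;\phi_t(j))\ge\mathrm{opt}\qquad\text{and}\qquad r^j(\mu;\phi_t(j))\ge r^{j_t}(L;Q_t).
\end{equation}
Thus $\rho_t\le r^{j_t}(U;Q_t)-r^{j_t}(L;Q_t)\le2cW_t$. By Lemma~\ref{lem:count} there are at most $16c^2N^2\Lambda/\tilde\Delta_{\min}^2$ mistakes, which is enough when $N\ge6$.

It remains to obtain the stated constant for $N\le5$. At a mistake $W_t>0$, so $Q_t$ is nonempty. Let $i\in Q_t$ have the largest radius. If $|Q_t|<N$, then
\[
\rho_t\le2c(N-1)w_i\le\sqrt3\,cNw_i.
\]
If $|Q_t|=N$, then $w_i$ is the largest radius of all. Applying the first inequality in \eqref{eq:bundle} to a worst-off agent $j$ gives
\[
\rho_t\le r^j(U;\phi_t(j))-r^j(\mu;\phi_t(j))\le cN(1+\theta)w_i.
\]
In both cases $\rho_t\le cN\sqrt{3\Lambda/n_i(t)}$, so the sampled good $i$ has $n_i(t)\le3c^2N^2\Lambda/\tilde\Delta_{\min}^2$. Each of the $N$ goods plays this role at most once for each value of its count, which gives the required bound.
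\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envy}]
Let $\phi^*$ minimize envy. At an accurate epoch, \eqref{eq:sandwich} and the two choices of the algorithm give
\begin{align*}
ev(\mu,\mu;\phi_t)&\le ev(U,L;\phi_t)=ev_{j_t\to k_t}(U,L;\phi_t),\\
ev(\mu,\mu;\phi^*)&\ge ev(L,U;\phi^*)\ge ev(L,U;\phi_t)\ge ev_{j_t\to k_t}(L,U;\phi_t).
\end{align*}
Subtract the second line from the first, and apply \eqref{eq:width} to the two sampled bundles. Since $z\mapsto z^+$ is $1$-Lipschitz, we get $\rho_t\le4cW_t$. By Lemma~\ref{lem:count} there are at most $64c^2N^2\Lambda/\Delta_{e,\min}^2$ mistakes. Each mistake and each inaccurate epoch loses at most $\Delta_{e,\max}$.
\end{proof}

\section{Proofs for Section~\ref{sec:stable}}
\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\beta=\alpha$. By Lemma~\ref{lem:acc}, the expected number of inaccurate epochs is at most $N\alpha/(\alpha-2)\le2hN$. The statements \eqref{eq:sandwich}, \eqref{eq:width} and Lemma~\ref{lem:count} hold for every choice of $\beta$. At an accurate epoch, \eqref{eq:sandwich} gives
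\[
g(L,U;\phi,d)\le g(\mu,\mu;\phi,d)\le g(U,L;\phi,d)\qquad\text{for all }\phi,d.
\]
By the left inequality, $\delta_t=1$ implies that $\phi_t$ is $\epsilon$-stable. This is impossible under $H_0$ when $\epsilon\ge0$, which proves (a).

For (b), it remains to count the accurate epochs with $\delta_t=0$. Under $H_a$, the right inequality shows that some $\phi$ has $g(U,L;\phi,d)\ge\eta$ for all $d$. The output $\phi_t$ then has this property too. By the choice of $d_t$,
\[
\eta-\epsilon<g(U,L;\phi_t,d_t)-g(L,U;\phi_t,d_t)\le4cW_t.
\]
The last step uses \eqref{eq:width} for the two bundles of each agent in the coalition, and the fact that a difference of maxima is at most the largest difference. By Lemma~\ref{lem:count}, there are at most $64c^2N^2\Lambda/(\eta-\epsilon)^2$ such epochs $t\le T$.
\end{proof}

\end{document}
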